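\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\Fq}{\mathbb F_q}
\newcommand{\M}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cW}{\mathcal W}
\newcommand{\Herm}{\operatorname{Herm}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\free}{\mathrm{free}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Asymptotically Sharp Conditioning for Real Matrix Recovery\\
from the Minimal Number of Measurements}
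\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Recovering a real symmetric \(d\times d\) matrix \(A\) from values
\(u^{\mathsf T}Au\) requires \(d(d+1)/2\) unit vectors \(u\).  With that many
vectors the least singular value of the measurement operator is below one.
Its classical upper bound is attained only by maximal sets of equiangular
lines, which do not exist in most dimensions.  We prove that this
obstruction costs nothing asymptotically.  For every sufficiently large
\(d\) there is a tight frame of exactly \(d(d+1)/2\) unit vectors in
\(\R^d\) such that
\[
 \sum_u(u^{\mathsf T}Au)^2\geq(1-d^{-1/22})\norm{A}_F^2
\]
for all symmetric \(A\).  More generally, over the real numbers, the complex
numbers and the quaternions, we determine the best least singular value of
\(N\) unit rank-one measurements up to a factor \(1+o(1)\) as
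\(d\to\infty\), uniformly in \(N\).  The proof places small mutually
unbiased bases on the blocks of a packing and uses their linear dependencies
to measure the entries that the packing misses.  The construction has one
random step, and it controls only the lower end of the spectrum.
\end{abstract}

\section{Introduction}

Matrix recovery is the linear problem underlying phase retrieval and
rank-one tomography: a Hermitian matrix is to be determined from finitely
many values of its quadratic form.  Let \(\K\) be \(\R\), \(\C\) or the
quaternions \(\mathbb H\), and put \(\beta=\dim_\R\K\).  For \(d\geq2\), the
Hermitian \(d\times d\) matrices over \(\K\) form a real space \(\Herm_d\)
with inner product \(\re\tr(AB)\) and dimension
\[
 n=d+\beta\binom d2.
\]
A family \(U\) of \(N\) vectors in \(\K^d\), with repetitions allowed, has
the measurement operator
\[
 \M_U:\Herm_d\to\R^N,\qquad \M_U(A)=(u^*Au)_{u\in U}.
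\]
Recovery requires \(N\geq n\).  Its sensitivity to noise is governed by
\(\smin(\M_U)=\min_{\norm A_F=1}\norm{\M_U(A)}_2\).

The basic design problem is to maximize \(\smin(\M_U)\) over \(N\) unit
vectors.  Li \cite{Li2026} studied it for orbits of the finite affine group,
where \(N=d(d+1)\) and the upper bound is one.  For \(d=3^h-1\), Li's trace
windows have least singular value slightly above \(1/\sqrt2\).  Without the
orbit constraint, the upper bound for \(N=n\) is attained only by \(n\)
equiangular lines.  Over \(\C\), Zauner's conjecture asserts that such lines
always exist, and a proof has recently been announced \cite{RW2026}.  Over
\(\R\) they can exist only if \(d\in\{2,3\}\) or \(d+2\) is an odd square
\cite{LS1973}, and examples are known only for \(d=2,3,7,23\).

The purpose of this paper is to decide whether the absence of these lines
forces a constant loss of stability.  It does not.  We call a family of
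\(N\) unit vectors a \emph{tight frame} if \(\sum_uuu^*=(N/d)I\).

\begin{theorem}[Sharp conditioning in every large dimension]
\label{thm:main}
There is an absolute constant \(d_0\) with the following property.  For
\(\K\in\{\R,\C,\mathbb H\}\), every \(d\geq d_0\) and every \(N\geq n\),
there is a tight frame \(U\) of exactly \(N\) unit vectors in \(\K^d\) such
that
\[
 \smin(\M_U)^2\geq(1-d^{-1/22})\frac Nn.
\]
Every family \(U'\) of \(N\) unit vectors satisfies
\(\smin(\M_{U'})^2<N/n\).
\end{theorem}

The principal case is \(\K=\R\) and \(N=n\).  Since
\(\M_U\M_U^*\) has entries \(|u^*v|^2\), it can be stated in terms of Gram
matrices alone.

\begin{corollary}[Squared Gram matrices of maximal order]
\label{cor:gram}
For \(d\geq d_0\) there are \(d(d+1)/2\) unit vectors \(u_i\in\R^d\) for
which all eigenvalues of the matrix \((\langle u_i,u_j\rangle^2)_{i,j}\) are
at least \(1-d^{-1/22}\).  For any larger number of vectors in \(\R^d\) this
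matrix is singular.
\end{corollary}

The construction starts from an observation about Li's windows.
Proposition~\ref{prop:window} shows that their constant persists over every
field of odd order at least seven.  What matters is that the orbit vectors
have two Fourier coefficients, and the sparse bound in
Proposition~\ref{prop:ceiling} suggests replacing two by a large number
\(k\).  Section~\ref{sec:blocks} therefore places mutually unbiased bases on
\(k\)-element blocks of coordinates.  These measure most matrix entries
isometrically, but every basis wastes one measurement, because the
off-diagonal parts of its projectors sum to zero.

Lemma~\ref{lem:aux} supplies auxiliary vectors for the remaining entries,
with a constant loss.  They are never measured directly.  A small multiple
of each is added to all vectors of one basis, so that it is read through
the wasted measurement.  Proposition~\ref{prop:absorb} shows that this
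amplifies the auxiliary system enough to remove its loss, while the number
of measurements stays minimal.  Lemma~\ref{lem:balance} then makes the frame
exactly tight.

\section{Related work and scope}

Qualitative matrix recovery by affine orbits over prime fields is due to
Bartusel, F\"uhr and Oussa \cite{BFO2023}, and Li \cite{Li2026} made it
quantitative.  The upper bound used here, and its relation to projective
\(2\)-designs, are standard; see Scott \cite{Scott2006}.

Much is known in the complex case.  Zhu and Wang \cite{ZW2026} constructed
Weyl--Heisenberg orbits with \(N=d^2\) and \(\smin\to1\) in prime-power
dimensions of characteristic at least five.  Jasper and Mixon \cite{JM2025}
obtained weighted \(2\)-designs with \(d^2+O(d^{1.525})\) points in all
dimensions.  According to \cite{Var2026}, a preprint of Radchenko and
Wheeler \cite{RW2026} proves that \(\C^d\) always contains \(d^2\)
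equiangular lines.  That statement is stronger than
Theorem~\ref{thm:main} for \(\K=\C\) and \(N=d^2\).  We do not use it, and we
include \(\C\) because the proof is the same for all three algebras.  The
contribution of this paper lies in the real and quaternionic cases.

Over \(\R\), the normalized edge vectors of a regular simplex give a minimal
system with \(\smin^2=1/2\) for \(d\geq3\); see (5) below.  We know of no
earlier sequence of minimal real systems with a larger limit.  De Caen's
equiangular lines \cite{deCaen2000} number \(2(d+1)^2/9\), which is too few
for recovery.  The Kerdock line sets \cite{CCKS1997} attain the upper bound
when \(d\) is a power of four and \(N=n+d/2\), but deleting even one vector
destroys their conditioning (Remark~\ref{rem:delete}).

Several ingredients are borrowed.  Small frames are spread over a block
design in the construction of Steiner equiangular tight frames
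\cite{FMT2012}.  Zhu and Wang repair the missing directions of a flat vector
by a one-coordinate perturbation of size \(d^{-1/4}\), and our perturbation
has the corresponding size.  The fixed-point equation in
Lemma~\ref{lem:balance} is Tyler's \cite{Tyler1987}.  The new step is to let
the dependencies within blocks carry a minimal system for all entries
outside the blocks.

Our frames are not claimed to be group orbits or nearly equiangular, and we
do not bound their largest singular value on traceless matrices.  We have
not optimized the exponent \(1/22\) or estimated \(d_0\).

Throughout, \(c,C>0\) and the constants in \(O(\cdot)\) are absolute and may
change from line to line.  The norm \(\norm\cdot\) is the Euclidean norm of a
vector or the operator norm of a matrix.  Scalars act on vectors from the
right.  For \(B\subset[d]=\{1,\ldots,d\}\), the coordinate projection onto
\(B\) is \(P_B\).

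\section{The Universal Ceiling and Sparse Windows}

\begin{proposition}[Universal and sparse upper bounds]
\label{prop:ceiling}
Every family \(U\) of \(N\) unit vectors in \(\K^d\) satisfies
\[
 \smin(\M_U)^2\leq\Lambda:=\frac{2N}{d(\beta d+2)}<\frac Nn.
 \tag{1}
\]
If \(N=n\) and \(\smin(\M_U)^2=\Lambda\), then \(U\) is equiangular.  If each
vector of \(U\) has at most \(k\) nonzero coordinates, then
\[
 \smin(\M_U)^2\leq\Bigl(1-\frac1k\Bigr)\frac N{n-d}.
\]
\end{proposition}

\begin{proof}
The traceless matrices have dimension \(n-1=(d-1)(\beta d+2)/2\).  The
restriction of \(\M_U\) to them has squared Hilbert--Schmidt norm
\(\sum_u\norm{uu^*-I/d}_F^2=N(1-1/d)\).  Division gives (1).

In the case of equality, \(\M_U^*\M_U-\Lambda\) is positive semidefinite and
its quadratic form vanishes on traceless matrices.  These matrices are
therefore eigenvectors with eigenvalue \(\Lambda\), and \(I\) is an
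eigenvector as well.  Now \(\M_U(I)\) is the all-ones vector.  For \(N=n\) it
follows that \(\M_U\M_U^*-\Lambda I\) is a multiple of the all-ones matrix,
which means that \(U\) is equiangular.

For the last claim, restrict instead to the \((n-d)\)-dimensional space of
matrices with zero diagonal.  The off-diagonal part of \(uu^*\) has squared
norm \(1-\sum_x|u_x|^4\leq1-1/k\).
\end{proof}

\begin{remark}[Surplus vectors cannot simply be deleted]
\label{rem:delete}
Suppose that \(U\) attains \(\Lambda\), and delete one vector \(u\).  Testing
on \(uu^*-I/d\) shows that the remaining family has
\(\smin^2\leq\Lambda-1+1/d\).  For the real Kerdock line sets
\(\Lambda=1\), so \(\smin^2\) falls from \(1\) to at most \(1/d\).
\end{remark}

The next statement motivates the construction and is not used later.  For
\(q=3^h\) it is \cite[Theorem~6.6]{Li2026}, whose Gram matrix calculation we
follow.  Over prime fields, the best windows in \cite{Li2026} have least
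singular value of order \(1/q\).

\begin{proposition}[Two-frequency windows in odd characteristic]
\label{prop:window}
Let \(q\geq7\) be an odd prime power, let \(\psi\) be a nontrivial additive
character of \(\Fq\), and put \(\omega=e^{i\pi/8}\).  Let \(\phi\) be the
normalized restriction to \(\Fq^\times\) of the real function
\(F(x)=\omega\psi(x)+\overline\omega\psi(-x)\).  The affine orbit \(U\),
consisting of the vectors \(x\mapsto\psi(ax)\phi(lx)\) with \(a\in\Fq\) and
\(l\in\Fq^\times\), satisfies
\[
 \smin(\M_U)=\frac{\sqrt2\,q}{2q-2-\sqrt2}>\frac1{\sqrt2}.
\]
\end{proposition}

\begin{proof}
By \cite[Proposition~6.1]{Li2026}, \(\smin(\M_U)/\sqrt q\) is the smaller of
\(\min_\chi|\sum_x\phi(-x)^2\chi(x)|\), taken over multiplicative
characters, and the least singular value of the matrix
\((\phi(xt)\phi(x(t+1)))\) with \(x\neq0\) and \(t\neq0,-1\).

The squared normalizing constant is \(Z=2q-F(0)^2=2q-2-\sqrt2\).  Since
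\(F(x)^2=2+\omega^2\psi(2x)+\overline\omega^2\psi(-2x)\) and Gauss sums have
modulus \(\sqrt q\), each nontrivial \(\chi\) contributes
\(\sqrt q\,|\omega^2\pm\overline\omega^2|/Z=\sqrt{2q}/Z\).  The trivial
character contributes \(1\), which is larger.  With
\(\lambda=2t+1\neq\pm1\), we have
\[
 F(xt)F(x(t+1))=\omega^2\psi(\lambda x)+\overline\omega^2\psi(-\lambda x)
 +\psi(x)+\psi(-x).
\]
As \(\re\omega^4=0\), these columns have Gram matrix \(2qI+(2q-F(0)^4)J\),
where \(J\) is the all-ones matrix.  Its least eigenvalue is \(2q\), because
\(F(0)^4<12<2q\).
\end{proof}

Before the coordinate \(x=0\) is removed, each of these orbit vectors has
two nonzero Fourier coefficients.  The limit \(\smin^2\to1/2\) matches the
sparse bound with \(k=2\).  We now pass to large supports.

\section{Flat Clusters on a Block Packing}
\label{sec:blocks}

Two orthonormal bases of \(\K^\kappa\) are mutually unbiased if
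\(|u^*v|^2=1/\kappa\) whenever \(u\) lies in one and \(v\) in the other.  We
use the following known fact: if \(\kappa\geq4\) is a power of four, then
\(\K^\kappa\) has \(\beta\kappa/2+1\) pairwise mutually unbiased bases.  See
\cite{CCKS1997} for \(\R\), \cite{WF1989} for \(\C\), and \cite{Kantor1995}
for \(\mathbb H\).

\begin{lemma}[Flat clusters]
\label{lem:clusters}
Let \(\kappa\geq4\) be a power of four, let \(2\leq k\leq\kappa\), and put
\(g=\beta\kappa/2\).  There are \(g\) families \(\cC\), called
\emph{clusters}, each consisting of \(\kappa\) vectors in \(\K^k\) with all
entries of modulus \(k^{-1/2}\), such that
\[
 \sum_{u\in\cC}uu^*=\frac\kappa kI,
 \qquad
 \sum_{\cC}\sum_{u\in\cC}(u^*Au)^2=\frac{\kappa^2}{k^2}\norm A_F^2
 \tag{2}
\]
for every \(A\in\Herm_k\) with zero diagonal.
\end{lemma}

\begin{proof}
First let \(k=\kappa\).  Take \(g+1\) mutually unbiased bases, one of them
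the standard basis, and use the other \(g\) as clusters.  For each basis the
matrices \(uu^*-I/\kappa\) span a space of dimension \(\kappa-1\), and
unbiasedness makes these spaces pairwise orthogonal.  Since
\(g(\kappa-1)=\beta\binom\kappa2\), the spaces belonging to the clusters
decompose the matrices with zero diagonal.  The component of \(A\) belonging
to \(\cC\) is \(\sum_{u\in\cC}(u^*Au)uu^*\), and (2) follows.

For \(k<\kappa\), keep the first \(k\) coordinates of each vector and
multiply by \(\sqrt{\kappa/k}\).  Apply the first case to \(A\) padded with
zeros.
\end{proof}

A \emph{packing} is a collection of subsets of \([d]\), called
\emph{blocks}, such that each pair of distinct points lies in at most one
block.  A pair is \emph{covered} if it lies in a block and \emph{free}
otherwise.  Let \(A^\cov\) and \(A^\free\) be the parts of \(A\) supported on
covered and on free pairs.  Together with the diagonal of \(A\), they form
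an orthogonal decomposition of \(A\).

\begin{lemma}[A packing with a prescribed number of blocks]
\label{lem:packing}
Let \(d\) be sufficiently large, let \(3\leq k\leq d^{0.19}\) be an integer,
and put
\[
 m=\frac dk,\qquad b=\left\lceil\frac{2n}{\beta k^2}\right\rceil.
\]
There are a packing of exactly \(b\) blocks of size \(k\), a partition
\([d]=X_1\cup\dots\cup X_k\), and subsets \(H_i\subset X_i\), such that:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item \(|X_i|\leq2m\) and \(|H_i|\geq m/4\);
\item every pair in \(X_i\) with at least one point in \(H_i\) is free;
\item every point lies in at most \(2m\) blocks and at most \(2m\) free
pairs;
\item there are at least \(m/2\) pairwise disjoint blocks.
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(p\) be the least prime greater than \(m\), and put \(r=kp-d\geq1\).
By \cite{BHP2001}, the interval \([y-y^{0.525},y]\) contains a prime for all
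large \(y\).  Hence \(r\leq2km^{0.525}\).  Since \(k^2\leq d^{0.38}\) and
\(m^{0.475}\geq d^{0.384}\), we have
\[
 kr=o(m),\qquad k^2=o(m),\qquad p=(1+o(1))m,
\]
uniformly in \(k\).

On \([k]\times\mathbb F_p\), consider the \(p^2\) lines
\(\{(i,a+ia'):i\in[k]\}\) with \(a,a'\in\mathbb F_p\).  Two points with
different first coordinates lie on exactly one line.  Delete \(r\) points
with first coordinate \(1\), together with all lines through them.  This
leaves \(d\) points and \(p(p-r)\) lines, which we take as blocks.  Let
\(X_i\) consist of the remaining points with first coordinate \(i\).

We have \(d^2-d/2\leq2n/\beta\leq d^2+d\) and \(d/k=p-r/k\).  Therefore
\[
 p(p-r)\leq p^2-\frac{p(2r+1/2)}k\leq b\leq p^2+p,
\]
so between \(0\) and \(2pr\) further blocks are needed.  By Bertrand's
postulate there is a prime \(p'\in[m/(4k),m/(2k)]\), and \(p'\geq k\).
Choose \(kp'\leq m/2\) points in each \(X_i\), identify them with
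\([k]\times\mathbb F_{p'}\), and let \(H_i\) be the rest of \(X_i\).  These
\(k\) smaller grids contain \(kp'^2\geq m^2/(16k)\geq2pr\) lines in total.
Add as many of them as are needed.

Since \(3m/4\leq|X_i|\leq p\), claims (i) and (ii) hold.  A point lies in at
most \(d/(k-1)\leq2m\) blocks.  It lies on at most \(r\) deleted lines, and
hence in at most \(p+rk\leq2m\) free pairs.  The \(p-r\) surviving lines of
the large grid with \(a'=0\) give (iv).
\end{proof}

\section{A Minimal System for the Remaining Entries}

Fix a packing as in Lemma~\ref{lem:packing}.  The diagonal and free entries
have total real dimension
\[
 \ell=d+\beta\cdot\#\{\text{free pairs}\}=n-\beta b\binom k2.
\]
We recover them from exactly \(\ell\) vectors.  The factor \(m\) in (3) is
needed later, because each diagonal entry is also seen by about \(m\)
blocks.

\begin{lemma}[The auxiliary system]
\label{lem:aux}
There is a family \(\cW\) of \(\ell\) unit vectors in \(\K^d\) such that,
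for every \(A\in\Herm_d\),
\[
 \sum_{w\in\cW}(w^*Aw)^2
 \geq c\Bigl(\|A^\free\|_F^2+m\sum_xA_{xx}^2\Bigr),
 \tag{3}
\]
and
\[
 \sum_{w\in\cW}ww^*\preceq CmI.
 \tag{4}
\]
\end{lemma}

\begin{proof}
For each part \(X=X_i\), write \(H=H_i\), \(h=|H|\) and \(H^+=H\cup\{0\}\).
Define a regular simplex in \(\R^H\) by
\[
 z_0=-\frac1{\sqrt{h+1}}\sum_{j\in H}e_j,\qquad
 z_j=e_j+\theta z_0\quad(j\in H),\qquad
 \theta=\frac1{1+\sqrt{h+1}}.
\]
Direct calculation gives \(z_j^{\mathsf T}z_{j'}=\delta_{jj'}-1/(h+1)\) for
\(j,j'\in H^+\).  Thus \(\sum_jz_j=0\) and
\(\sum_jz_jz_j^{\mathsf T}=P_H\).  Take the following vectors:
\begin{enumerate}[label=(\alph*),nosep]
\item \(z_j-z_{j'}\), for each part and each unordered pair in \(H^+\);
\item \(e_x+z_j\), for each part, each \(x\in X\setminus H\) and each
\(j\in H^+\);
\item \(e_x+e_y\), for each free pair not described in
Lemma~\ref{lem:packing}(ii);
\item \(e_x+e_y\zeta\), for each free pair \(x<y\) and each of the
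\(\beta-1\) standard imaginary units \(\zeta\).
\end{enumerate}
Type (a) has \(h+\binom h2\) vectors per part, and type (b) has \(1+h\)
vectors per point \(x\).  So types (a)--(c) contain one vector for each
point and one for each free pair, and the total is \(\ell\).  All squared
norms lie in \([1,2]\), so it suffices to prove (3) and (4) before
normalization.

Each \(e_x\) and each \(z_j\) occurs as a summand at most \(Cm\) times.  The
inequality \((v+v')(v+v')^*\preceq2vv^*+2v'v'^*\) therefore gives (4).

Let \(Q\) be the sum of \((w^*Aw)^2\) over all listed vectors.  Let \(Q_a\)
and \(Q_b\) be the contributions of types (a) and (b) in one part.  Real
vectors see only the real symmetric matrix \(R=\re A\).  The matrix
\(E_{jj'}=z_j^{\mathsf T}Rz_{j'}\) has zero row sums, and
\(\norm E_F=\norm{P_HRP_H}_F\).  Expanding the square gives
\[
 Q_a=\frac12\sum_{j,j'}(E_{jj}+E_{j'j'}-2E_{jj'})^2
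 =(h+1)\sum_jE_{jj}^2+(\tr E)^2+2\norm E_F^2.
 \tag{5}
\]
For \(j\in H\) we have \(A_{jj}=E_{jj}-2\theta E_{0j}+\theta^2E_{00}\).
Since \(h\theta^2\leq1\), identity (5) implies
\[
 \norm{P_HRP_H}_F^2+h\sum_{j\in H}A_{jj}^2\leq CQ_a.
\]
A vector of type (b) measures \(A_{xx}+2e_x^{\mathsf T}Rz_j+E_{jj}\).  The
simplex identities and the bound \(|X|\leq8h\) give
\[
\begin{aligned}
 \sum_{x\in X\setminus H}\Bigl((h+1)A_{xx}^2+4\sum_{y\in H}R_{xy}^2\Bigr)
 &=\sum_{x\in X\setminus H}\sum_{j\in H^+}(A_{xx}+2e_x^{\mathsf T}Rz_j)^2\\
 &\leq2Q_b+2|X|\sum_jE_{jj}^2\leq2Q_b+16Q_a.
\end{aligned}
\]
Sum over the parts and use \(h\geq m/4\).  This shows that \(CQ\) bounds
both \(m\sum_xA_{xx}^2\) and the sum of \(R_{xy}^2\) over the pairs in
Lemma~\ref{lem:packing}(ii).

Every other real component of \(A^\free\) is given by a vector \(w\) of type
(c) or (d), through
\[
 2\re(A_{xy}\zeta)=w^*Aw-A_{xx}-A_{yy},
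\]
where \(\zeta=1\) for type (c).  Each point occurs in at most \(2\beta m\)
of these equations.  The squares of these components therefore sum to at
most \(CQ+Cm\sum_xA_{xx}^2\leq CQ\), which proves (3).
\end{proof}

\section{Absorbing the Auxiliary System}
\label{sec:absorb}

In this section \(d\) is sufficiently large and \(n\leq N<2n\).  Let
\(\kappa\) be the largest power of four not exceeding \(d^{0.19}\), and put
\[
 k=\Bigl\lceil\kappa\sqrt{n/N}\Bigr\rceil,\qquad
 \rho=\frac{\kappa^2}{k^2},\qquad g=\frac{\beta\kappa}2.
\]
Then
\[
 1\leq\rho\leq\frac Nn\leq\rho\Bigl(1+\frac C\kappa\Bigr),\qquad \rho<2.
 \tag{6}
\]
In the principal case \(N=n\), we simply have \(k=\kappa\) and \(\rho=1\).

Take the packing of Lemma~\ref{lem:packing}, and place a copy of the \(g\)
clusters of Lemma~\ref{lem:clusters} on each block.  Write \(B(\cC)\) for
the block supporting \(\cC\).  There are \(bg\) clusters, containing
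\(N_0=bg\kappa\) unit vectors, and
\[
 \rho n\leq N_0<\rho n+2\kappa^2.
\]
In particular, the surplus \(s=\max\{N_0-N,0\}\) satisfies
\(s<2\kappa^2\leq m/2\).

The count on which the construction depends is
\[
 \ell+s\leq bg.
 \tag{7}
\]
If \(k=\kappa\), then \(\ell=n-bg(\kappa-1)=bg-(N_0-n)\), which gives (7).
If \(k<\kappa\), then \(\ell\leq\beta bk/2\leq bg-\beta b/2\), and
\(\beta b/2\geq n/\kappa^2\geq s\).

We assign a vector \(w_\cC\) to each cluster.  Choose \(s\) pairwise
disjoint blocks and one cluster on each, and call these clusters
\emph{short}.  From each short cluster remove one vector, and let \(w_\cC\)
be the removed vector.  By (7), we can pad \(\cW\) with zero vectors to a
family of size \(bg-s\) and assign it bijectively to the other clusters.

\begin{lemma}[A well-spread assignment]
\label{lem:assign}
The bijection can be chosen so that, for every \(x\in[d]\),
\[
 \sum_{\cC:\,x\in B(\cC)}w_\cC w_\cC^*\preceq(1+\log d)I.
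\]
\end{lemma}

\begin{proof}
We use the matrix Chernoff bound for sampling without replacement
\cite[Theorem~2.2]{Tropp2011}.  Let \(S\) be the sum of a uniform sample of
fixed size from a finite family of positive semidefinite complex
\(D\times D\) matrices of norm at most one.  If
\(\norm{\mathbb ES}\leq\mu\leq y\), then
\(\mathbb P(\norm S\geq y)\leq D(e\mu/y)^y\).  Quaternionic matrices are
covered by their complex representation, with \(D=2d\).

Choose the bijection uniformly at random.  A point \(x\) lies in the support
of at most \(2mg\leq6d\) clusters.  At most one of them is short, and it
contributes at most \(I\).  Moreover \(bg-s\geq n/\kappa-s\geq dm/4\).  By
(4), the sum over the other clusters through \(x\) has expectation at most
\(6d\cdot Cm/(dm/4)\leq C\) in norm.  Take \(y=\log d\).  The probability of
failure at some \(x\) is at most \(2d^2(C/\log d)^{\log d}<1\).
\end{proof}

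Fix such an assignment.  Put
\[
 \eta=(L/\kappa)^{1/4},
\]
where the absolute constant \(L\geq1\) is chosen in the next proof.  Let
\(V\) consist of the vectors
\[
 v=u+\eta w_\cC,\qquad u\in\cC\ \text{not removed}.
\]
If \(N_0<N\), append \(N-N_0\) standard basis vectors, distributed as evenly
as possible.  By (6), each is used at most \(Cd/\kappa\) times.  The family
\(V\) has exactly \(N\) members, with norms in \([1-\eta,1+\eta]\).

\begin{proposition}[Lower bound after absorption]
\label{prop:absorb}
If \(L\) is a sufficiently large absolute constant, then
\[
 \smin(\M_V)\geq\sqrt\rho-C\eta\sqrt{\log d}.
\]
\end{proposition}

\begin{proof}
The constants \(c,C\) in this proof do not depend on \(L\).  We may ignore
the appended vectors.  Let \(A\in\Herm_d\), and write \(A_{xx}=t+a_x\) with
\(t=\tr A/d\), so that \(\sum_xa_x=0\).  For \(u\in\cC\), put
\[
 \alpha_u=u^*A^\cov u,\qquad
 \tau_\cC=\frac1k\sum_{x\in B(\cC)}a_x,\qquad
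 \gamma_\cC=\tau_\cC+t+\eta^2w_\cC^*Aw_\cC.
\]
All entries of \(u\) on its block have modulus \(k^{-1/2}\).  Hence
\(u^*Au=\alpha_u+\tau_\cC+t\), and
\[
 v^*Av=\alpha_u+\gamma_\cC+2\eta\re(u^*Aw_\cC).
 \tag{8}
\]

\emph{Orthogonality of the first two terms.}
By (2), the numbers \(\alpha_u\) sum to zero on each full cluster.  Their
squares sum to \(\rho\norm{A^\cov}_F^2\) over all \(N_0\) vectors, because
each covered pair lies in exactly one block.  Subtracting the terms of the
removed vectors gives
\[
 \sum_{u\text{ not removed}}(\alpha_u+\gamma_\cC)^2
 \geq\rho\norm{A^\cov}_F^2+(\kappa-2)\sum_\cC\gamma_\cC^2
 -2\sum_{\cC\text{ short}}\alpha_{w_\cC}^2.
 \tag{9}
\]

\emph{Amplification of the remaining entries.}
Put
\[
 \widetilde A=A+\eta^{-2}tI,\qquad
 \widetilde t=(1+\eta^{-2})t,\qquad
 Q=\sum_\cC(w_\cC^*\widetilde Aw_\cC)^2.
\]
The diagonal entries of \(\widetilde A\) are \(a_x+\widetilde t\), and every
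member of \(\cW\) occurs among the \(w_\cC\).  Thus (3) gives
\[
 Q\geq c\bigl(\|A^\free\|_F^2+m\norm a^2+md\,\widetilde t^{\,2}\bigr)
 \geq c\norm{A-A^\cov}_F^2.
 \tag{10}
\]
Let \(\nu_x\leq2m\) be the number of blocks through \(x\).  Since
\(\sum_xa_x=0\), Lemma~\ref{lem:packing}(iii) gives
\[
 \sum_B\Bigl(\sum_{x\in B}a_x\Bigr)^2
 =\sum_x(\nu_x-1)a_x^2-2\sum_{\{x,y\}\text{ free}}a_xa_y
 \leq4m\norm a^2.
\]
As \(g/k^2\leq4/\kappa\), it follows from (10) that
\[
 \sum_\cC\tau_\cC^2\leq\frac{16m}\kappa\norm a^2\leq\frac{CQ}\kappa.
 \tag{11}
\]
If \(w_\cC\neq0\), then \(w_\cC\) is a unit vector and
\(\gamma_\cC=\tau_\cC+\eta^2w_\cC^*\widetilde Aw_\cC\).  Summing over these
clusters, we obtain
\[
 \sum_\cC\gamma_\cC^2\geq\frac{\eta^4}2Q-\sum_\cC\tau_\cC^2
 \geq\Bigl(\frac L2-C\Bigr)\frac Q\kappa.
\]
For a short cluster,
\(\alpha_{w_\cC}=w_\cC^*\widetilde Aw_\cC-\tau_\cC-\widetilde t\).  Since
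\(s\leq md\), inequalities (10) and (11) give
\(\sum_{\cC\text{ short}}\alpha_{w_\cC}^2\leq CQ\).

The right side of (9) is therefore at least
\(\rho\norm{A^\cov}_F^2+(L/4-C)Q\).  By (10) and \(\rho<2\), a sufficiently
large \(L\) ensures that
\[
 \sum_{u\text{ not removed}}(\alpha_u+\gamma_\cC)^2\geq\rho\norm A_F^2.
 \tag{12}
\]

\emph{The mixed term.}
The first identity in (2) and Lemma~\ref{lem:assign} give
\[
 \sum_\cC\sum_{u\in\cC}|u^*Aw_\cC|^2
 =\frac\kappa k\sum_x\ \sum_{\cC:\,x\in B(\cC)}|w_\cC^*Ae_x|^2
 \leq2(1+\log d)\norm A_F^2.
\]
So the last term of (8) has \(\ell^2\)-norm at most
\(C\eta\sqrt{\log d}\,\norm A_F\).  The claim follows from (12) and the
triangle inequality.
\end{proof}

\section{Exact Tightness and Noise Amplification}

It remains to normalize \(V\) to a tight frame without losing its
conditioning.  For a family \(V\) of \(N\) vectors, define
\[
 \Phi_V(Y)=\frac dN\sum_{v\in V}(v^*Yv)\,vv^*,\qquad Y\in\Herm_d.
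\]

\begin{lemma}[Balancing]
\label{lem:balance}
There is an absolute \(\varepsilon_0>0\) with the following property.  Let
\(0<\varepsilon\leq\varepsilon_0\).  Suppose that
\(\bigl|\norm v-1\bigr|\leq\varepsilon\) for all \(v\in V\), and that
\[
 \Bigl\|\Phi_V(Y)-\frac{\tr Y}dI\Bigr\|\leq\varepsilon\norm Y
 \qquad(Y\in\Herm_d).
 \tag{13}
\]
Then there is a positive definite \(T\) with \(\norm{T-I}\leq C\varepsilon\)
such that \(U=(Tv/\norm{Tv})_{v\in V}\) is a tight frame.  Moreover,
\(\smin(\M_U)\geq(1-C\varepsilon)\smin(\M_V)\).
\end{lemma}

\begin{proof}
Taking \(Y=I\) in (13) shows that \((d/N)\sum_vvv^*\preceq2I\).  For
\(0<\delta\leq1/2\), consider the compact convex set
\[
 \mathcal D=\{\Sigma\in\Herm_d:\tr\Sigma=d,\ \norm{\Sigma-I}\leq\delta\},
\]
and on it the continuous map
\[
 F(\Sigma)=\frac dN\sum_v\frac{vv^*}{v^*\Sigma^{-1}v}.
\]
Since \(\Sigma^{-1}=2I-\Sigma+O(\delta^2)\), we have
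\((v^*\Sigma^{-1}v)^{-1}=v^*\Sigma v+O(\varepsilon+\delta^2)\).  Hence, in
operator norm,
\[
 F(\Sigma)=\Phi_V(\Sigma)+O(\varepsilon+\delta^2)
 =I+O(\varepsilon+\delta^2).
\]
Thus \(dF(\Sigma)/\tr F(\Sigma)\) lies within \(C_1(\varepsilon+\delta^2)\)
of \(I\), for an absolute constant \(C_1\).  If \(\delta=2C_1\varepsilon\)
and \(\varepsilon_0\) is small, this normalized map sends \(\mathcal D\)
into itself.  Brouwer's theorem gives \(\Sigma\in\mathcal D\) and \(\mu>0\)
with \(F(\Sigma)=\mu\Sigma\).  For \(T=\Sigma^{-1/2}\), this equation reads
\((d/N)\sum_{u\in U}uu^*=\mu I\).  Taking traces gives \(\mu=1\).

Finally, \(u^*Au=v^*TATv/\norm{Tv}^2\), where
\(\norm{Tv}\leq1+C\varepsilon\) and
\(\norm{TAT}_F\geq(1-C\varepsilon)\norm A_F\).
\end{proof}

\begin{lemma}[The absorbed family is nearly balanced]
\label{lem:near}
The family \(V\) of Section~\ref{sec:absorb} satisfies \textup{(13)} with
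\(\varepsilon=C\eta\).
\end{lemma}

\begin{proof}
First sum over all \(N_0\) unperturbed cluster vectors.  The matrix
\(\sum_u(u^*Y^\cov u)uu^*\) has zero diagonal, and polarization of (2) shows
that it equals \(\rho Y^\cov\).  The first identity in (2) evaluates the
contribution of the diagonal of \(Y\).  Together they give
\[
 \sum_u(u^*Yu)uu^*
 =\rho Y^\cov+\frac{\beta\rho}2\sum_B\Bigl(\sum_{y\in B}Y_{yy}\Bigr)P_B.
\]
Here \(\norm{Y^\cov}\leq\norm Y_F\leq\sqrt d\norm Y\leq m\norm Y\).  The sum
over \(B\) is a diagonal matrix whose entry at \(x\) is
\[
 \tr Y+(\nu_x-1)Y_{xx}-\sum_{y:\,\{x,y\}\text{ free}}Y_{yy}
 =\tr Y+O(m\norm Y).
\]
By (6), \(\beta\rho d^2/(2N)=1+O(1/\kappa)\).  Therefore
\[
 \frac dN\sum_u(u^*Yu)uu^*=\frac{\tr Y}dI+O\bigl(\norm Y/\kappa\bigr).
\]
The removed vectors are orthonormal, and each appended basis vector occurs
at most \(Cd/\kappa\) times.  Since \(d/N\leq2/d\), removing and appending
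vectors preserves this estimate.

It remains to account for the perturbation.  Let \(\mathsf U\) have as
columns the vectors \(u\) that were not removed, and let \(\mathsf W\) have
the corresponding \(w_\cC\).  Each point lies in the support of at most
\(6d\) clusters, so (2) gives \(\norm{\mathsf U}^2\leq Cd\).  By (4),
\(\norm{\mathsf W}^2\leq\kappa(Cm+1)\leq Cd\).  The perturbation replaces
\(\mathsf U\Delta\mathsf U^*\) by
\((\mathsf U+\eta\mathsf W)\Delta'(\mathsf U+\eta\mathsf W)^*\), where
\(\Delta\) and \(\Delta'\) are diagonal with entries \(u^*Yu\) and
\(v^*Yv\).  We have \(\norm\Delta\leq\norm Y\) and
\(\norm{\Delta'-\Delta}\leq3\eta\norm Y\).  The change thus has norm at most
\(C\eta d\norm Y\).  Multiplying by \(d/N\) and using \(1/\kappa\leq\eta\)
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is (1).  For the lower bound, suppose first that
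\(n\leq N<2n\).  Proposition~\ref{prop:absorb}, Lemmas~\ref{lem:balance}
and~\ref{lem:near}, and (6) give a tight frame \(U\) of \(N\) unit vectors
with
\[
 \smin(\M_U)^2\geq\bigl(1-C\kappa^{-1/4}\sqrt{\log d}\bigr)\frac Nn.
\]
Since \(\kappa>d^{0.19}/4\) and \(0.19/4>1/22\), the error is at most
\(d^{-1/22}\) for all large \(d\).

An arbitrary \(N\geq n\) is a sum of integers in \([n,2n)\).  Take the union
of the corresponding frames.  It is tight, and the squared lower bounds add.
\end{proof}

Least-squares reconstruction from \(\M_U(A)+e\) has error
\(\M_U^\dagger e\).  The operator norm of \(\M_U^\dagger\) gives the
worst-case amplification of noise, and its Frobenius norm gives the
root-mean-square error under white noise.  The same frames are
asymptotically optimal for both.

\begin{corollary}[Optimal noise amplification in every invariant norm]
\label{cor:noise}
Let \(d\geq d_0\) and \(N\geq n\), and let \(U\) be as in
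Theorem~\ref{thm:main}.  Let \(U'\) be any family of \(N\) unit vectors in
\(\K^d\) for which \(\M_{U'}\) is injective.  For every unitarily invariant
norm \(\norm\cdot_\star\),
\[
 \|\M_U^\dagger\|_\star
 \leq(1-d^{-1/22})^{-1/2}\,\|\M_{U'}^\dagger\|_\star.
\]
\end{corollary}

\begin{proof}
The squares of the \(n\) singular values of \(\M_{U'}\) sum to \(N\).  By
convexity, the singular values of \(\M_{U'}^\dagger\) have mean at least
\(\sqrt{n/N}\).  A unitarily invariant norm is a convex, symmetric and
monotone function of the singular values.  Hence
\(\|\M_{U'}^\dagger\|_\star\) is at least its value on \(n\) singular values
equal to \(\sqrt{n/N}\).  By Theorem~\ref{thm:main}, each singular value of
\(\M_U^\dagger\) is at most \((1-d^{-1/22})^{-1/2}\sqrt{n/N}\).
\end{proof}

\section{Concluding perspective}

Equality in the universal bound imposes arithmetic conditions on a minimal
real measurement system, but asymptotic equality imposes none.  The only
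exact algebraic input needed is a supply of mutually unbiased bases in
dimensions much smaller than \(d\).  A packing transfers their conditioning
to \(\K^d\), and their dependencies provide exactly enough room for the
entries that the packing omits.

Two questions remain.  For \(N=n\) over \(\R\), the smallest possible value
of \(1-\smin^2\) lies between \(2/(d+2)\) and \(d^{-1/22}\) for large \(d\),
and we do not know its order.  We also do not know whether, in every large
real dimension, a minimal system can have all singular values on the
traceless matrices equal to \(1+o(1)\).

\begin{thebibliography}{99}

\bibitem{BHP2001}
R.~C. Baker, G.~Harman and J.~Pintz, The difference between consecutive
primes, II, \emph{Proc. London Math. Soc.} 83 (2001), 532--562.

\bibitem{BFO2023}
D.~Bartusel, H.~F\"uhr and V.~Oussa, Phase retrieval for affine groups over
prime fields, \emph{Linear Algebra Appl.} 677 (2023), 161--193.

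\bibitem{CCKS1997}
A.~R. Calderbank, P.~J. Cameron, W.~M. Kantor and J.~J. Seidel,
\(\mathbb Z_4\)-Kerdock codes, orthogonal spreads, and extremal Euclidean
line-sets, \emph{Proc. London Math. Soc.} 75 (1997), 436--480.

\bibitem{deCaen2000}
D.~de Caen, Large equiangular sets of lines in Euclidean space,
\emph{Electron. J. Combin.} 7 (2000), R55.

\bibitem{FMT2012}
M.~Fickus, D.~G. Mixon and J.~C. Tremain, Steiner equiangular tight frames,
\emph{Linear Algebra Appl.} 436 (2012), 1014--1027.

\bibitem{JM2025}
J.~Jasper and D.~G. Mixon, Nearly tight weighted 2-designs in complex
projective spaces of every dimension, arXiv:2501.14938.

\bibitem{Kantor1995}
W.~M. Kantor, Quaternionic line-sets and quaternionic Kerdock codes,
\emph{Linear Algebra Appl.} 226--228 (1995), 749--779.

\bibitem{LS1973}
P.~W.~H. Lemmens and J.~J. Seidel, Equiangular lines, \emph{J. Algebra} 24
(1973), 494--512.

\bibitem{Li2026}
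D.~Li, Sharp conditioning for matrix recovery by finite affine orbits,
arXiv:2609.09619.

\bibitem{RW2026}
D.~Radchenko and C.~Wheeler, preprint, 2026; cited as reference 14 of
\cite{Var2026}.

\bibitem{Scott2006}
A.~J. Scott, Tight informationally complete quantum measurements,
\emph{J. Phys. A} 39 (2006), 13507--13530.

\bibitem{Tropp2011}
J.~A. Tropp, Improved analysis of the subsampled randomized Hadamard
transform, \emph{Adv. Adapt. Data Anal.} 3 (2011), 115--126.

\bibitem{Tyler1987}
D.~E. Tyler, A distribution-free \(M\)-estimator of multivariate scatter,
\emph{Ann. Statist.} 15 (1987), 234--251.

\bibitem{Var2026}
B.~Varadarajan, Exact Weyl--Heisenberg SICs from ghost-guided algebraic
reconstruction, arXiv:2612.04533.

\bibitem{WF1989}
W.~K. Wootters and B.~D. Fields, Optimal state-determination by mutually
unbiased measurements, \emph{Ann. Physics} 191 (1989), 363--381.

\bibitem{ZW2026}
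X.~Zhu and Y.~Wang, Uniformly stable minimal Weyl--Heisenberg measurements
approaching the SIC benchmark, arXiv:2608.11850.

\end{thebibliography}

\end{document}
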